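# Is It Really the Height That Matters? Word-of-Mouth Estimation with Agent-Specific Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In word-of-mouth estimation, linear least-squares agents on a tree pass noisy signal estimates toward a root, whose estimate becomes everyone's prior. Da Col and Rojas showed that, with one persistently exciting regressor shared by all agents and with unscaled reports, the error variance is of order $t^{-\beta}$ in every direction. Here $\beta=1/(2^{\delta+1}-1)$ and $\delta$ is the depth of the shallowest leaf. We keep this protocol and give each agent its own bounded regressor. The exponent of the worst direction cannot be improved, but that of other directions can become independent of the height. If two departments estimate one parameter each, and a manager reports only their sum to the root, the error variance of the sum is of order $t^{-1/3}$ for all departments, priors and noise variances, although neither parameter is learned. For time-varying regressors and states of dimension at least three, the supremum of the exponents attainable in a single direction is $\max\{2^{-f},\frac23 2^{-\delta}\}$, where $f$ is the depth of the first branching below the root. When all leaves have equal depth, we also determine the trade-off between the best and worst directions, up to a logarithmic factor.

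## 1. Introduction

The members of a hierarchy seldom report on the same quantity. One department estimates domestic sales, another estimates foreign sales, and their manager passes on the total. Each report may be honest and statistically optimal, and yet the top hears only part of what the organization knows. We ask how much this can change the rate of learning.

In system identification, agent-specific regressors are the usual setting for distributed estimation (Xie and Guo, 2018). Agents with different features also appear in networked aggregation, where predictions of a common label cross a graph once and without link noise (Kearns et al., 2026; Bateni et al., 2026). Liang and Mu (2018) study agents who choose among publicly observed sources, and find that confounding parameters which remain unknown can trap learning at an inefficient speed. In our setting such parameters improve the exponent.

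The closest work concerns learning from noisy actions. Vives (1993) found the rate $t^{-1/3}$ for one layer of agents. Krishnamurthy and Rojas (2024) obtained the exponent $\beta=1/(2^{\delta+1}-1)$ for a chain with $\delta$ relays. They also recovered the rate $t^{-1}$ by inflating the prior covariance, which gives up local optimality. Da Col et al. (2025) observed, for a dynamic scalar state, that a more diffuse prior makes reports more informative. Da Col and Rojas (2026) proved that $\beta$ governs every direction of a vector state on every tree, under a common persistently exciting regressor. In their model, branching affects only the constants.

We remove the common regressor and keep the rest of that protocol, including the local optimality of every agent. We make three contributions.

1. We give a network with constant regressors that learns the sum of two parameters at the rate $t^{-1/3}$, whatever its height. No symmetry or tuning is needed.
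2. For all bounded regressors, we prove that the worst direction has exponent at most $\beta$, and that every direction has exponent at most $\beta^\star=\max\{2^{-f},\frac23 2^{-\delta}\}$. We also prove a linear trade-off between the two exponents.
3. In dimension $n\ge3$, we construct time-varying regressors that approach $\beta^\star$ on every tree, in $n-2$ coordinates at once, while the whole state is learned. They attain the entire trade-off when all leaves have equal depth.

Thus height governs the state as a whole, whereas a single branching just below the root allows exponents arbitrarily close to $1/2$ for all but two coordinates.

Sections 2 and 3 fix the notation and the model. Section 4 describes one round, and Section 5 derives the rates. Examples and conclusions follow in Sections 6 and 7. Proofs are in the Appendix.

## 2. Preliminaries

*Notation.* The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum. The symbols $\succ$ and $\preceq$ refer to the Löwner order, while $\ge$ and $>$ between vectors or matrices are entrywise. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the time $t\ge1$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on all fixed data of the problem. LMMSE stands for linear minimum mean-square error.

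*Two standard facts.*

**(P1)** If $S\succ0$, then $(S^{-1})_{jj}\ge1/S_{jj}$. If the off-diagonal entries of $S$ are also nonpositive, then $S^{-1}\ge0$ (Berman and Plemmons, 1994, Ch. 6).

**(P2)** Let $a_t$ be positive and nondecreasing, and let $\nu\ge0$. If $a_t-a_{t-1}\lesssim a_{t-1}^{-\nu}$, then $a_t\lesssim t^{1/(1+\nu)}$. The same holds with $\gtrsim$ in both places. Both claims follow from the mean value theorem applied to the increments of $a_t^{1+\nu}$.

## 3. Problem Formulation

The state $x\in\mathbb R^n$ is random and constant in time, with mean $\hat x_0$ and covariance $P_0\succ0$.

### 3.1 Network Structure

At least two agents form a finite tree with root $r$. The *depth* of an agent is its distance from $r$. Let $\delta$ and $D$ be the smallest and largest depths of a leaf. A *fork* is an agent other than the root with at least two children. Let $f$ be the smallest depth of a fork, with $f=\infty$ if there is none. Define

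$$
\beta=\frac1{2^{\delta+1}-1},\qquad
\beta^\star=\max\Big\{2^{-f},\ \tfrac23\,2^{-\delta}\Big\}. \tag{1}
$$

The first term gives the maximum exactly when $f\le\delta$. We always have $\beta\le\beta^\star\le1/2$.

### 3.2 Word-of-Mouth Estimation

Every agent $i\ne r$ has deterministic regressors $c_t^i\in\mathbb R^n$, known to all. We call this family a *design*.

**Assumption 1 (Bounded design).** $\sup_{i,t}\|c_t^i\|<\infty$. Zero regressors are allowed.

Round $t$ runs from the leaves to the root.

- A leaf $i$ observes $(c_t^i)^\top x$ in additive noise of variance $\varepsilon_i^0>0$.
- Every agent $i$ computes the LMMSE estimate $\hat x_t^i$ of $x$ from the past broadcasts and its current observations.
- If $i\ne r$, its parent observes $(c_t^i)^\top\hat x_t^i$ in additive noise of variance $\varepsilon_i>0$.
- The root broadcasts $\hat x_t=\hat x_t^r$ and its error covariance $P_t$. All private observations are then forgotten.

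**Assumption 2 (Orthogonality).** The noises have mean zero, and are uncorrelated with each other and with $x$.

Both assumptions hold throughout. If $c_t^i=c_t$ for all $i$, this is the protocol of Da Col and Rojas (2026) with their scaling parameter set to $\eta=1$, the value that gives their best exponent.

### 3.3 Problem Statement

For a given tree, we ask how fast a design can make the error variance $\xi^\top P_t\xi$ decay in some direction $\xi\ne0$. We also ask what this costs in the worst direction, measured by $\lambda_{\max}(P_t)$.

## 4. Structural Results

In this section we fix a round and write $P=P_{t-1}$ and $c_i=c_t^i$.

### 4.1 Information Recursion

Each report is equivalent to an observation of $v_i^\top x$ in unit noise, for a deterministic vector $v_i$.

**Proposition 1.** *Define, from the leaves upward, $H_i=c_ic_i^\top/\varepsilon_i^0$ if $i$ is a leaf, and $H_i=\sum_jv_jv_j^\top$ otherwise, where $j$ ranges over the children of $i$ and*

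$$
v_i=\frac{H_iP^ic_i}{(\varepsilon_i+c_i^\top P^iH_iP^ic_i)^{1/2}},\qquad P^i=(P^{-1}+H_i)^{-1}. \tag{2}
$$

*Then $P^i$ is the error covariance of agent $i$. In particular,*

$$
P_t^{-1}=P_{t-1}^{-1}+H_r. \tag{3}
$$

*Moreover $v_iv_i^\top\preceq H_i$, so the matrices $H_i$ are bounded uniformly in time.*

Suppose that $H_i=h\,aa^\top$. By the Sherman–Morrison formula, $v_iv_i^\top=h'aa^\top$, where

$$
h'=\frac{h^2\chi^2}{\varepsilon_i(1+hq)^2+h\chi^2},\qquad q=a^\top Pa,\quad \chi=a^\top Pc_i. \tag{4}
$$

For $c_i=a$, this is the recursion of Da Col and Rojas (2026). The first and last properties below are theirs.

**Lemma 1.** *Let $j\ne r$ and all agents below it use the regressor $a\ne0$. Suppose that the shortest path from a leaf to $j$ contains $d_j$ agents, and that no such path contains more than $d$. Then $v_jv_j^\top=aa^\top/\varphi_j(q)$, where $q=a^\top Pa$ and $\varphi_j$ is a fixed positive function such that:*

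- *$\varphi_j$ is nonincreasing;*
- *$q^\alpha\varphi_j(q)$ is nondecreasing for $\alpha=2^{d+1}-2$;*
- *$\varphi_j(q)\asymp q^{-\alpha_j}$ for bounded $q$, where $\alpha_j=2^{d_j+1}-2$.*

Such a subtree therefore delivers a precision bounded away from zero for as long as its own signal stays publicly uncertain, however tall the subtree is.

### 4.2 Information Gained in One Round

The next lemma bounds what any design can deliver to the root.

**Lemma 2.** *Let $\lambda=\lambda_{\max}(P)$ and $m=\operatorname{tr}(PH_r)$. For every design,*

$$
\operatorname{tr}H_r\lesssim\lambda^{1/\beta-1},\qquad
\operatorname{tr}H_r\lesssim m^{1-\beta^\star}\lambda^{\beta^\star/\beta-1}. \tag{5}
$$

The proof shows why forks enter. An agent with one child can only rescale the vector it receives. A fork can combine two strong reports so that their poorly known components cancel. The root cannot play this role, because it broadcasts its estimate of the entire state.

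## 5. Convergence Analysis

We begin with constant regressors. In a *departmental network*, the root has one child, the *manager*, whose outgoing link has noise variance $\varepsilon$. The manager has $n$ children, each heading an arbitrary subtree called a *department*. All agents of department $j$ use the regressor $e_j$, and the manager uses $\mathbf 1$. Let $\varphi_j$ be the function that Lemma 1 assigns to department $j$, and let $\alpha=2^D-2$.

**Theorem 1.** *In a departmental network, assume either of the following:*

*(i) $n=2$, with arbitrary $P_0\succ0$;*

*(ii) $n\ge2$ and $P_0=\operatorname{diag}(q_1,\dots,q_n)$, with $\alpha q_j^3<\varepsilon\,(q_j+\varphi_j(q_j))^2$ for every $j$.*

*Then*

$$
\mathbf 1^\top P_t\mathbf 1\asymp t^{-1/3},\qquad \inf_t\,(P_t)_{jj}>0\quad\text{for every }j.
$$

The inequality in (ii) holds when the prior variances are small enough, or when $\varepsilon$ is large enough. Case (i) places no restriction on the departments, the prior or the noises. After a change of coordinates and a rescaling of the noise variances, it covers any three pairwise nonparallel constant regressors for the two departments and the manager.

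The second conclusion explains the first. The root never learns an individual parameter, so the departments keep responding to their data. This is not evident for unequal departments. The manager then weights them unequally, and the weights change over time, so the root does receive information in more than one direction. The theorem shows that only a finite amount of precision on each parameter leaks in this way.

We next bound the improvement over all designs.

**Theorem 2.** *For every tree, dimension and design:*

*(i) $\lambda_{\max}(P_t)\gtrsim t^{-\beta}$.*

*(ii) If $\lambda_{\max}(P_t)\lesssim t^{-\gamma}$ for some $\gamma\in[0,\beta]$, then*

$$
\lambda_{\min}(P_t)\gtrsim\frac{t^{-b}}{\log(t+1)},\qquad b=\gamma+\beta^\star\Big(1-\frac\gamma\beta\Big). \tag{6}
$$

The hypothesis of (ii) always holds with $\gamma=0$, which gives $b=\beta^\star$. At the other end, $\gamma=\beta$ gives $b=\beta$. Hence a design that learns the whole state at the best possible rate has the exponent of Da Col and Rojas in every direction.

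**Theorem 3.** *Fix a tree, the noise variances, a dimension $n\ge3$ and $P_0\succ0$. Let*

$$
\beta_D=\frac1{2^{D+1}-1},\qquad 0<\gamma\le\beta_D,\qquad b=\gamma+\beta^\star\Big(1-\frac\gamma{\beta_D}\Big). \tag{7}
$$

*There is a bounded, time-varying design such that $\lambda_{\max}(P_t)\lesssim t^{-\gamma}$ and $(P_t)_{\ell\ell}\lesssim t^{-b}$ for $\ell=1,\dots,n-2$.*

Letting $\gamma\to0$ in Theorem 3, and comparing (6) with (7), gives the following.

**Corollary 1.** *Let $n\ge3$. On every tree, $\beta^\star$ is the supremum of the exponents $b$ for which some design and some $\xi\ne0$ give $\xi^\top P_t\xi\lesssim t^{-b}$. The supremum is unchanged if $P_t\to0$ is required. If all leaves have equal depth, then (6) is sharp up to its logarithmic factor for every $\gamma\in(0,\beta]$.*

When $f\le\delta$, the construction uses the two remaining coordinates as follows. Two branches carry the signal with $+x_n$ and $-x_n$ added, which keeps their gains high, and the fork cancels $x_n$. This is the idea of differential signaling. A small multiple of $x_{n-1}$ is also added to the signal, and the fork and its superiors report on $x_{n-1}$. For $f=1$ and small $\gamma$, this multiple is close to $t^{-1/4}$, the perturbation size familiar from dynamic pricing (Keskin and Zeevi, 2014).

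**Remark 1 (Excitation).** For $\delta\ge2$, Theorem 3 holds even if each agent's own sequence must be strongly persistently exciting, that is, if the sums of $c_t^i(c_t^i)^\top$ over windows of a fixed length must lie between positive multiples of $I$. After each round, insert idle rounds in which each agent in turn uses each unit vector while all others use zero. In these rounds $H_r=0$, so time is only dilated by a constant factor.

## 6. Examples

### 6.1 Results

Let $n=2$, and let both departments be chains of $d$ agents. Table 1 compares three ways to estimate $x_1+x_2$.

*Table 1. Exponent of the error variance of the sum.*

| Organization | Exponent | $d=4$ |
|---|---|---|
| With the manager, all agents use $\mathbf 1$ | $1/(2^{d+2}-1)$ | $1/63$ |
| No manager, department $j$ reports $x_j$ to the root | $1/(2^{d+1}-1)$ | $1/31$ |
| Departmental network | $1/3$ | $1/3$ |

The first row follows from Lemma 1 and (P2). In the second, $P_t^{-1}-P_0^{-1}$ is diagonal, so $P_t^{-1}$ lies between constant multiples of its diagonal part, and the same two facts apply to each coordinate. The third row is Theorem 1. For $d\ge2$, inserting a noisy relay that withholds information thus improves the exponent.

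Table 2 lists the limits given by Corollary 1.

*Table 2. Values of $\beta$ and $\beta^\star$.*

| $\delta$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\beta$ | $1/7$ | $1/15$ | $1/31$ | $1/63$ |
| $\beta^\star$, no fork | $1/6$ | $1/12$ | $1/24$ | $1/48$ |
| $\beta^\star$, $f=2$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $\beta^\star$, $f=1$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

### 6.2 Discussion

Without a fork, agent-specific regressors multiply the exponent by less than $4/3$. With $f=1$ and $n\ge3$, an arbitrarily tall tree can learn a coordinate faster than any design on a tree whose leaves all report directly to the root, for which $\beta^\star=1/3$.

These comparisons are asymptotic. The constants depend on the height and can be poor for tall trees with noisy links. The design in Theorem 3 also uses exact knowledge of the prior and the noise variances, whereas the regressors in Theorem 1 use neither.

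## 7. Conclusions

With bounded agent-specific regressors, the height of a word-of-mouth hierarchy still limits how fast the whole state is learned. For a single direction in dimension at least three, the optimal exponent is set by the first leaf or fork below the root. We have not determined the optimum in dimension two, the optimum over constant regressors, or the full trade-off for leaves of unequal depth.

## Appendix

### Proof of Proposition 1

Let $\mathcal F_t$ be the span of the constants and the components of $\hat x_1,\dots,\hat x_t$. Assume inductively that $\hat x_{t-1}$ is the projection of $x$ on $\mathcal F_{t-1}$, and put $\tilde x=x-\hat x_{t-1}$. The noises of round $t$ are orthogonal to $\tilde x$ and to $\mathcal F_{t-1}$.

We show from the leaves upward that each observation of agent $i$, after subtracting an element of $\mathcal F_{t-1}$ and rescaling, has the form $z_j=v_j^\top\tilde x+w_j$. Here $w_j$ has unit variance and is a linear combination of current noises on that link and below it. For a leaf this holds with the single vector $c_i/\sqrt{\varepsilon_i^0}$.

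Distinct children involve disjoint sets of noises, so the $w_j$ are orthogonal. The LMMSE estimate is therefore $\hat x_{t-1}+P^i\sum_jv_jz_j$, with error covariance $P^i$. The parent observes

$$
c_i^\top\hat x_{t-1}+c_i^\top P^iH_i\tilde x
$$

plus a noise of variance $\varepsilon_i+c_i^\top P^iH_iP^ic_i$. This proves (2) and (3).

The space $\mathcal F_t$ contains the components of $\hat x_t$ and lies in the root's information space. Hence $\hat x_t$ is the projection of $x$ on $\mathcal F_t$, which closes the induction. Finally, Cauchy–Schwarz gives $(\xi^\top H_iP^ic_i)^2\le(\xi^\top H_i\xi)(c_i^\top P^iH_iP^ic_i)$, so $v_iv_i^\top\preceq H_i$. ∎

### Proof of Lemma 1

With $\varphi=1/h$ and $\chi=q$, equation (4) is the map

$$
\varphi\mapsto\varphi+\varepsilon_i(1+\varphi/q)^2.
$$

At a leaf it is applied to the constant $\varepsilon_i^0$. At any other agent it is applied to $(\sum_j1/\varphi_j)^{-1}$, where the sum runs over the children. Both operations preserve the property of being nonincreasing.

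If $q^\nu\varphi$ is nondecreasing, with $\nu\ge0$, then $q^{2\nu+2}$ times the image of $\varphi$ equals

$$
q^{\nu+2}(q^\nu\varphi)+\varepsilon_i(q^{\nu+1}+q^\nu\varphi)^2,
$$

which is nondecreasing. Combining children preserves this property with the largest of their exponents.

If $\varphi\asymp q^{-\nu}$ for bounded $q$, its image is of order $q^{-2\nu-2}$. Combining children selects the smallest exponent. Finally, $d$ iterations of $\nu\mapsto2\nu+2$ send $0$ to $2^{d+1}-2$. ∎

### Proof of Lemma 2

Note that $\lambda\le\lambda_{\max}(P_0)$. For $i\ne r$, let $m_i=v_i^\top Pv_i$, and define $N_i$ and $\sigma_i$ as follows:

- for a leaf, $N_i=3$ and $\sigma_i=1/3$;
- for an agent with a single child $j$, $N_i=2N_j+1$ and $\sigma_i=\sigma_j/2$;
- for a fork, $N_i=2\min_jN_j+1$ and $\sigma_i=1/2$, the minimum being over its children.

We prove by induction that

$$
\lambda\|v_i\|^2\lesssim m_i^{1-\sigma_i}\lambda^{N_i\sigma_i}. \tag{8}
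$$

Since $m_i\le\lambda\|v_i\|^2$, inequality (8) implies

$$
m_i\le\lambda\|v_i\|^2\lesssim\lambda^{N_i}. \tag{9}
$$

*Leaf.* By (4), $v_iv_i^\top=h'c_ic_i^\top$ with $h'\lesssim q^2$ and $m_i=h'q$. Hence $h'^3\lesssim m_i^2$, so $\|v_i\|^2\lesssim m_i^{2/3}$. This is (8).

*Single child $j$.* Apply (4) with $h=1$ and $a=v_j$. Then $v_iv_i^\top=h'v_jv_j^\top$ and $h'\lesssim(v_j^\top Pc_i)^2\lesssim\lambda m_j$. As $m_i=h'm_j$, we get $h'^2\lesssim\lambda m_i$. By (8) for $j$,

$$
\lambda\|v_i\|^2=h'\lambda\|v_j\|^2
\lesssim h'^{\,\sigma_j}m_i^{1-\sigma_j}\lambda^{N_j\sigma_j}
\lesssim m_i^{1-\sigma_j/2}\lambda^{(2N_j+1)\sigma_j/2}.
$$

*Fork.* By (2), $H_i^2\preceq\|H_i\|H_i$, Cauchy–Schwarz and $P^i\preceq P$,

$$
\|v_i\|^2\le\frac{\|H_i\|}{\sqrt{\varepsilon_i}}\,c_i^\top P^iv_i\lesssim\|H_i\|\sqrt{\lambda m_i}.
$$

By (9) for the children, $\lambda\|H_i\|\lesssim\lambda^{(N_i-1)/2}$. Thus $\lambda\|v_i\|^2\lesssim m_i^{1/2}\lambda^{N_i/2}$, which completes the induction.

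*Root.* Let $j$ be a child of the root. Then $N_j\ge2^{\delta+1}-1=1/\beta$, and summing (9) over $j$ gives the first bound in (5).

Descend from $j$ to the first agent that is a leaf or a fork, possibly $j$ itself, and let $d$ be its depth. Then $\sigma_j$ equals $\frac23 2^{-d}$ or $2^{-d}$, respectively, so $\sigma_j\le\beta^\star$. By (8) and (9),

$$
\lambda\|v_j\|^2\lesssim m_j^{1-\beta^\star}m_j^{\beta^\star-\sigma_j}\lambda^{N_j\sigma_j}
\lesssim m^{1-\beta^\star}\lambda^{N_j\beta^\star}
\lesssim m^{1-\beta^\star}\lambda^{\beta^\star/\beta}.
$$

Summing over $j$ gives the second bound. ∎

### Proof of Theorem 1

Unprimed quantities refer to the current round and primed ones to the next. Put

$$
q_j=P_{jj},\quad \varphi_j=\varphi_j(q_j),\quad \Phi=\operatorname{diag}(\varphi_j),\quad y=P\mathbf 1,\quad p=\mathbf 1^\top y,\quad J=P^{-1},
$$

$$
k=(\Phi+P)^{-1}y,\qquad u=Pk,\qquad \pi=k^\top(\Phi+P)k=\mathbf 1^\top u>0,\qquad \theta=\frac1{\varepsilon+\pi}.
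$$

The manager has $H_i=\Phi^{-1}$ and $H_iP^i\mathbf 1=k$. Proposition 1 therefore gives

$$
J'=J+\frac{kk^\top}{\varepsilon+k^\top\Phi k},\qquad P'=P-\theta uu^\top,\qquad p'=p-\theta\pi^2. \tag{10}
$$

Let $S=\Phi'+P'$. We have $Sk'=y'=y-\theta\pi u$ and $Sk=y+(\Phi'-\Phi)k-\theta(u^\top k)u$. Since $\pi-u^\top k=k^\top\Phi k$,

$$
\rho:=S(k-k')=(\Phi'-\Phi)k+\theta(k^\top\Phi k)u,\qquad
u'=(1-\theta u^\top k)u-P'S^{-1}\rho. \tag{11}
$$

A path inside a department has at most $D-1$ agents. Lemma 1 and Bernoulli's inequality thus give

$$
0\le1-\varphi_j/\varphi_j'\le1-(q_j'/q_j)^\alpha\le\alpha\theta u_j^2/q_j. \tag{12}
$$

*Step 1: an invariant region.* Call a round *good* if:

- $k\ge0$ and $u>0$;
- the off-diagonal entries of $P'$ are nonpositive;
- $\alpha k_j\max\{u_j,q_jk_j\}<\varepsilon$ for every $j$.

We show that a good round is followed by a good round. In a good round $\rho\ge0$, and $S^{-1}\ge0$ by (P1). Hence $k'\le k$ and $(S^{-1}\rho)_j\ge\rho_j/(\varphi_j'+q_j')$. Since $P'S^{-1}=I-\Phi'S^{-1}$,

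$$
(P'S^{-1}\rho)_j\le\frac{q_j'}{\varphi_j'+q_j'}\,\rho_j
\le q_j'\Big(1-\frac{\varphi_j}{\varphi_j'}\Big)k_j+\theta(k^\top\Phi k)u_j.
$$

Using (11), (12) and $1-\theta\pi=\theta\varepsilon$, we obtain

$$
u_j'\ge\theta u_j(\varepsilon-\alpha u_jk_j)>0.
$$

By (P1), $k'=P'^{-1}u'\ge0$. The signs of the off-diagonal entries of $P'$ give $u_j'\le q_j'k_j'\le q_jk_j$, so the third condition persists. By (10), the next update strictly decreases every off-diagonal entry. The next round is therefore good.

It follows that, after one good round, all off-diagonal entries become negative and keep decreasing. Since $q_iq_j\ge P_{ij}^2$ and the $q_i$ are bounded, every $q_j$ is then bounded away from zero.

Under (ii) the first round is good, because $k_j=q_j/(q_j+\varphi_j)$ and $u_j=q_jk_j$. Steps 2 and 3 bound $q_j$ away from zero under (i).

*Step 2: the limit.* By (3), $P_t$ decreases to a limit $P_\infty$. By (10), $\pi\to0$. Cauchy–Schwarz gives

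$$
\pi=y^\top(\Phi+P)^{-1}y\ge\frac{y_j^2}{\varphi_j+q_j},\qquad y_j^2\le q_jp.
$$

If $y_j$ had a nonzero limit, then so would $q_j$. Then $\varphi_j$ would be bounded, and $\pi$ could not tend to zero. Thus $P_\infty\mathbf 1=0$. For $n=2$ the diagonal entries of $P_\infty$ are then equal, and it remains to exclude $P_\infty=0$.

*Step 3: the limit is nonzero for $n=2$.* Suppose that $P_t\to0$. Then $J_{jj}\to\infty$, $k\to0$ and $u\to0$, so the third condition for a good round holds eventually. By Step 1 no round is good. Hence, in all late rounds,

$$
k\ge0\ \text{ and }\ u>0\quad\Longrightarrow\quad P_{12}'>0. \tag{13}
$$

Write $h_j=1/\varphi_j$, which is bounded. The adjugate is additive on $2\times2$ matrices, so

$$
\Delta k_j=h_jy_j+\omega,\qquad \omega=h_1h_2\det P>0,\qquad \Delta=\det(I+\Phi^{-1}P)\ge1. \tag{14}
$$

This identity holds in every round, and here $\Delta\to1$. If $P_{12}>0$, then $y$, $k$ and $u$ are positive, and in a late round (13) gives $P_{12}'>0$. Two cases remain.

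*Case A: $P_{12}>0$ in all late rounds.* Then $J_{12}$ is negative and increasing. It is therefore bounded, and (10) gives $\sum_tk_1k_2<\infty$.

Since $J_{12}$ is bounded and $J_{jj}\to\infty$, inverting $J$ shows that $y_j\asymp q_j\asymp1/J_{jj}$ in late rounds. Also $\omega\le h_1q_1h_2q_2=o(h_jq_j)$. By (14) and Lemma 1, $k_j\asymp J_{jj}^{-\alpha_j-1}$. Now (10) and (P2) give $J_{jj}\lesssim t^{1/(2\alpha_j+3)}$, whence $k_j\gtrsim t^{-1/2}$. This contradicts $\sum_tk_1k_2<\infty$.

*Case B: $P_{12}\le0$ in all late rounds.* By (P1) and (13), $u>0$ fails in every late round. We first show that

$$
\|u'-u\|=o(\|u\|). \tag{15}
$$

In (11), both $u^\top k$ and $k^\top\Phi k$ lie in $[0,\pi]$, while $\pi\to0$ and $P'S^{-1}\to0$. The only remaining term is

$$
P'S^{-1}(\Phi'-\Phi)k=(I+P'\Phi'^{-1})^{-1}\sum_j\Big(1-\frac{\varphi_j}{\varphi_j'}\Big)k_jP'e_j.
$$

The matrix in front tends to $I$. We have $\|P'e_j\|^2\le\|P\|q_j$ and $u_j^2\le q_j\pi$. By (12), the $j$th summand therefore has norm at most $\alpha\theta|k_j|\sqrt{\|P\|\pi}\,|u_j|=o(\|u\|)$. This proves (15).

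By symmetry, suppose that $u_1\le0$ in a late round. Since $u_1+u_2=\pi>0$, we have $u_2\ge\|u\|/\sqrt2$. Then (15) gives $u_2'>0$, and hence $u_1'\le0$. So $u_1\le0$ from that round on.

It follows that $y_1'=y_1-\theta\pi u_1\ge y_1$. Since $y_1\to0$, we have $y_1\le0<y_2$, and so

$$
\det P=q_1y_2-P_{12}y_1\le q_1y_2.
$$

By (14), $k_2>0$ and $k_1\le h_1q_1k_2\le k_2/2$ in late rounds. By (10), each increment of $J_{22}-J_{12}$ is then at least half that of $J_{22}$, so $J_{22}-J_{12}\to\infty$. But $J_{22}-J_{12}=y_1/\det P\le0$, a contradiction.

*Step 4: the rate.* Under either hypothesis, every $q_j$ is now bounded away from zero. Thus $\Phi+P$ lies between positive multiples of $I$, and $\pi\asymp\|y\|^2$. Clearly $\|y\|\gtrsim p$. We show that also $\|y\|\lesssim p$.

Under (ii), all rounds are good and $y=\Phi k+u\ge0$, which suffices. Under (i),

$$
\frac{y_1}{p}=\frac{J_{22}-J_{12}}{J_{11}-2J_{12}+J_{22}}.
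$$

The denominator is positive and nondecreasing. The numerator has bounded increments. When it is negative, we have $y_1<0<y_2$, so (14) gives $k_2>\max\{k_1,0\}$ and the numerator increases. Hence $y_1/p$ is bounded below. The same holds for $y_2/p$, and the two ratios sum to one, so $\|y\|\lesssim p$.

By (10), $p-p'\asymp p^4$. Since $H_r$ is bounded, (3) gives $p'\asymp p$. Therefore $1/p'-1/p\asymp p^2$, and (P2) yields $p\asymp t^{-1/3}$. ∎

### Proof of Theorem 2

*(i)* Let $a_t=\lambda_{\min}(P_t^{-1})$. By (3), Weyl's inequality and the first bound in (5),

$$
a_t-a_{t-1}\le\operatorname{tr}H_r\lesssim a_{t-1}^{-(1/\beta-1)}.
$$

By (P2), $a_t\lesssim t^\beta$.

*(ii)* Let $m_\tau$ be the value of $m$ in round $\tau$. We use the determinant argument of Lai and Wei (1982). Since $m_\tau$ is bounded,

$$
m_\tau\lesssim\log(1+m_\tau)\le\log\det P_\tau^{-1}-\log\det P_{\tau-1}^{-1}.
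$$

As $\|P_t^{-1}\|\lesssim t$, it follows that $\sum_{\tau\le t}m_\tau\lesssim\log(t+1)$.

Let $\nu=\gamma(1/\beta-1/\beta^\star)$, which lies in $[0,1)$. The second bound in (5) and Hölder's inequality give

$$
\operatorname{tr}P_t^{-1}\lesssim1+\sum_{\tau\le t}m_\tau^{1-\beta^\star}\tau^{-\nu\beta^\star}
\le1+\Big(\sum_{\tau\le t}m_\tau\Big)^{1-\beta^\star}\Big(\sum_{\tau\le t}\tau^{-\nu}\Big)^{\beta^\star}
\lesssim t^{(1-\nu)\beta^\star}\log(t+1).
$$

Since $(1-\nu)\beta^\star=b$ and $\lambda_{\min}(P_t)\ge1/\operatorname{tr}P_t^{-1}$, this proves (6). ∎

### Proof of Theorem 3

Write $P_0=LL^\top$ with $L$ lower triangular, and replace $x$ by $L^{-1}x$. This preserves boundedness of designs and the span of the first $n-2$ coordinates. We may therefore assume $P_0=I$. By (7), $\gamma\le b\le1/2$ and

$$
\frac{b-\gamma}{\beta^\star}+\frac\gamma{\beta_D}=1. \tag{16}
$$

We first prescribe $H_r$ in every round, and then find regressors that produce it.

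*Step 1: the prescribed information.* Fix $\kappa\in(0,1]$. In round $t$, let $\ell\in\{0,\dots,n-2\}$ be the residue of $t$ modulo $n-1$, and write $P=P_{t-1}$. Prescribe

$$
H_r=\begin{cases}\kappa t^{\gamma-1}e_ne_n^\top,&\ell=0,\\[2pt] \kappa t^{b-1}aa^\top,&\ell\ge1,\end{cases}
\qquad a=e_\ell+s\,\zeta\,e_{n-1},\quad \zeta=t^{-(b-\gamma)/2}, \tag{17}
$$

where $s\in\{-1,1\}$ is chosen so that $sP_{\ell,n-1}\ge0$. Under (17), $P_t$ stays block diagonal, with the last coordinate forming its own block. For $\ell\ge1$, the choice of sign gives

$$
(Pa)_\ell\ge P_{\ell\ell},\qquad |(Pa)_{n-1}|\ge\zeta P_{n-1,n-1},\qquad a^\top Pa\ge\zeta^2P_{n-1,n-1}. \tag{18}
$$

With $h=\kappa t^{b-1}\le1$, the update is $P_t=P-hPaa^\top P/(1+ha^\top Pa)$, and the denominator is at most $3$. By (18), $1/P_{\ell\ell}$ increases by at least $\kappa t^{b-1}/3$, and $1/P_{n-1,n-1}$ by at least $\kappa t^{\gamma-1}/3$. For $\ell=0$, $1/P_{nn}$ increases by $\kappa t^{\gamma-1}$. No diagonal entry of $P_t$ ever increases, so summing over the rounds gives both rates in the theorem.

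In the other direction, the last two diagonal entries of $P^{-1}$ are at most $1+\sum_{\tau<t}\tau^{\gamma-1}\le1+t^\gamma/\gamma$. By (P1) and (18),

$$
P_{nn}\gtrsim t^{-\gamma},\qquad a^\top Pa\gtrsim t^{-b},\qquad (a^\top Pe_{n-1})^2\gtrsim t^{-b-\gamma}. \tag{19}
$$

Here and below, the constants do not depend on $\kappa$.

*Step 2: realization.* Agents not mentioned below use the zero regressor, so that $v_i=0$. All regressors will have norm at most $\sqrt3$.

The quantities $h$, $q$ and $\chi$ in (4) are then bounded, so $h'\gtrsim h^2\chi^2$. A chain of $d$ agents with a common regressor therefore turns a coefficient $h_{\rm in}$ into

$$
h_{\rm out}\gtrsim h_{\rm in}^{2^d}\,(\chi^2)^{2^d-1}. \tag{20}
$$

For a chain that starts at a leaf, $h_{\rm in}$ is a positive constant. By continuity in (4), multiplying the last agent's regressor by a suitable factor in $[0,1]$ produces any value in $[0,h_{\rm out}]$.

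It thus suffices to deliver to the root a coefficient $\gtrsim t^{\gamma-1}$ on $e_ne_n^\top$ when $\ell=0$, and a coefficient $\gtrsim t^{b-1}$ on $aa^\top$ when $\ell\ge1$. Then (17) can be met exactly, round by round, for a small enough $\kappa$.

*Rounds with $\ell=0$.* The $\delta$ agents below the root on the path from a shallowest leaf use $e_n$. By (19) and (20), the coefficient is $\gtrsim t^{-\gamma(1/\beta-1)}\ge t^{\gamma-1}$, since $\gamma\le\beta$.

*Rounds with $\ell\ge1$, when $f>\delta$.* A shallowest leaf uses $a$. By (19) it delivers a coefficient $\gtrsim t^{-2b}$. Its $\delta-1$ ancestors below the root use $e_{n-1}$. Put $M=2^{\delta-1}$, so that $3M=1/\beta^\star$ and $4M-1=1/\beta$. The root receives a coefficient $\gtrsim t^{-E}$, where

$$
E=2bM+(b+\gamma)(M-1)=\frac{b-\gamma}{\beta^\star}+\frac\gamma\beta-b\le1-b,
$$

by (16) and $\beta\ge\beta_D$.

*Rounds with $\ell\ge1$, when $f\le\delta$.* Choose a fork at depth $f$, and two paths that run from leaves to distinct children of it. Each path has at most $D-f$ agents. The agents on one path use $a+e_n$, and those on the other use $a-e_n$.

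On both paths $\chi=a^\top Pa+P_{nn}\gtrsim t^{-\gamma}$. By (20), after reducing the larger output to the smaller, both deliver the same coefficient

$$
h_0\gtrsim t^{-\gamma(2^{D-f+1}-2)}.
$$

The information matrix of the fork is then $2h_0(aa^\top+e_ne_n^\top)$.

The fork and its $f-1$ ancestors below the root use $e_{n-1}$. Both $P$ and the fork's information matrix are block diagonal, and $e_{n-1}$ lies in the first block. By (2), the fork's output is the same as if its information matrix were $2h_0aa^\top$.

Apply (20) with $d=f$, and put $M=2^f=1/\beta^\star$. The root receives a coefficient $\gtrsim t^{-E}$, where

$$
E=\gamma(2^{D+1}-2M)+(b+\gamma)(M-1)=\frac{b-\gamma}{\beta^\star}+\frac\gamma{\beta_D}-b=1-b,
$$

by (16). This realizes (17) in every round. ∎
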